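# Hardness of Ruling Out Sparse Vectors in a Random Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $V$ be the kernel of a Gaussian $m\times n$ matrix, a random subspace of dimension $d=n-m$. With high probability, no vector of $V$ is close to $k$-sparse for $k$ up to order $m/\log(n/m)$. This is the null space property behind compressed sensing. Known efficient certificates for it stop near $k=\sqrt m$.

Ding and Hua [DH23] proved a Statistical Query (SQ) lower bound for the planted version of this problem. They asked whether a reduction can show hardness of the noisy model or a variant of it. We give such reductions.

- Under the bipartite planted clique conjecture, no polynomial-time algorithm certifies the null space property at $k=\omega(\sqrt m+m\sqrt{m/n})$. For $m\le\sqrt n$ this is optimal up to a factor $\sqrt{\log n}$.
- Under the same conjecture, testing and recovery are hard in a variant of the planted sparse Rademacher model with inverse-polynomial noise, already at $k=m^{1/2+\varepsilon}$.
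- Certifying the null space property far below its true threshold is at least as hard as a version of noisy polynomial interpolation.

The main step hides a basis among Gaussian columns, so that a planted biclique becomes a nearly sparse kernel vector. The original planted model and the range $d\le n/2$ remain open.

## 1 Introduction

A sparse vector planted in a random subspace can be found by lattice basis reduction when its entries are integral and the noise is exponentially small [ZSWB22, DK22]. With inverse-polynomial noise the problem is believed to be hard. The evidence comes from lower bounds for low degree polynomials [MW21] and SQ algorithms [DH23].

Lattice reduction shows that such bounds can be beaten, and further failures of the low degree method have since been found [JV26, Mao26]. It is therefore important to have lower bounds that cover all efficient algorithms.

The same issue arises in compressed sensing. There one wants to check that a randomly drawn measurement matrix has no nearly sparse vector in its kernel.

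**Question 1.1.** Can any efficient algorithm rule out nearly sparse vectors in a random subspace of codimension $m$ at sparsity well beyond $\sqrt m$?

We show that the answer is no for $m\le\sqrt n$, under a standard conjecture. For every $m\le n^{1-\varepsilon}$ we obtain a polynomial gap between what is true and what can be certified.

### 1.1 Models

We write $n$ for the ambient dimension, $m=n-d$ for the codimension, and $k=\rho n$ for the sparsity. The subspace is given as $V=\ker A$ with $A\in\mathbb R^{m\times n}$. A random basis of $V$ can be computed from $A$, so our lower bounds also apply when such a basis is the input.

**Model 1.2 (Random subspace).** The entries of $A$ are i.i.d. $N(0,1)$.

**Definition 1.3.** The *$k$-concentration* and the *distortion* of $V$ are
$$c_k(V)=\max_{0\ne v\in V,\ |I|\le k}\frac{\|v_I\|_1}{\|v\|_1},\qquad \Delta(V)=\max_{0\neq v\in V}\frac{\sqrt n\,\|v\|_2}{\|v\|_1}.$$
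The matrix $A$ has the *null space property* of order $k$ if $c_k(\ker A)<1/2$.

This property holds exactly when $\ell_1$ minimization recovers every $k$-sparse $z$ from $Az$ (see [CDD09]). By Cauchy–Schwarz,
$$c_k(V)\le\sqrt{k/n}\;\Delta(V).\tag{1.1}$$
In Model 1.2, $\Delta(V)=O\big(\sqrt{(n/m)\log(en/m)}\big)$ with high probability [Kas77, GG84]. Hence the null space property holds up to $k=\Omega(m/\log(en/m))$.

Our planted model is the following.

**Model 1.4 (Sheared planted sparse vector).** Let $t\le k$. Draw $x$ uniformly among the vectors in $\{0,\pm1\}^n$ with $k$ nonzero entries. Draw a uniform $t$-element subset $T$ of its support. The rows of $A$ are independent copies of
$$a=g-\tfrac1t\,\langle g,x_{T^c}\rangle\,x_T,\qquad g\sim N(0,\mathrm{Id}_n).$$

Here $\langle a,x\rangle=\langle g,x_T\rangle$ has variance $\sigma^2\|x\|_2^2$, where $\sigma^2=t/k$. We call $\sigma$ the noise level.

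In the noisy model of [DH23], the subspace is the kernel of a matrix with rows $N(0,\mathrm{Id}-yy^\top/\|y\|_2^2)$, where $y$ is the noisy planted vector. For small $\sigma$, that model gives $\langle a,x\rangle$ asymptotically the same variance. The difference is that Model 1.4 applies its correction to only a $\sigma^2$ fraction of the support. This creates a second direction, of large variance.

### 1.2 Certification, estimation and hypothesis testing

**Problem 1.5 (Certification).** A *certifier* for a property of $A$ is a possibly randomized algorithm that never accepts a matrix lacking the property. It must accept a matrix from Model 1.2 with probability at least $1/2$.

**Problem 1.6 (Hypothesis testing and estimation).** A *test* must distinguish Model 1.2 from Model 1.4 with advantage bounded below by a positive constant. An *estimator* must output $\pm x$ in Model 1.4 with probability bounded below by a positive constant.

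### 1.3 Hardness assumptions

In $\mathrm{BPC}(m,q,s,t)$ we observe $E\in\{\pm1\}^{m\times q}$. Under the null hypothesis, $E$ is uniform. Under the planted hypothesis, we draw uniform sets $S\subseteq[m]$ and $T\subseteq[q]$ of sizes $s$ and $t$, and set the entries of a uniform matrix to $+1$ on $S\times T$.

**Assumption 1.7 (Bipartite planted clique conjecture [BB20]).** Suppose $m$ and $q$ are polynomially related, $s=o(\sqrt m)$ and $t=o(\sqrt q)$. Then no polynomial-time algorithm distinguishes the two hypotheses with constant advantage.

The second source of hardness is the decision form of a problem introduced by Naor and Pinkas [NP99] for oblivious polynomial evaluation.

**Problem 1.8 (Noisy polynomial interpolation).** In $\mathrm{NPI}(Q,r,K,N)$ we observe $K$ lists, each with $N$ residues modulo a prime $Q$. Under the null hypothesis, all residues are independent and uniform. Under the planted hypothesis, we draw a uniform polynomial $P$ of degree less than $r$. For each $j\in[K]$, a uniformly chosen entry of list $j$ is replaced by $P(j)$.

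### 1.4 Our results

Throughout, $m\to\infty$ and $n\le\mathrm{poly}(m)$. Put
$$k_*=\sqrt m+m\sqrt{m/n}.$$

**Theorem 1.9 (Hardness of certification).** Suppose Assumption 1.7 holds, $m=o(n)$ and $k=\omega(k_*)$. Then for every fixed $\varepsilon>0$, there is no polynomial-time certifier for $c_k(\ker A)\le1-\varepsilon$.

**Implication.** Under the same hypotheses, none of the following can be certified in polynomial time.

- The null space property of order $k$, and hence success of $\ell_1$ minimization on all $k$-sparse signals.
- Positivity of the restricted eigenvalue or compatibility constant of order $k$, for any fixed cone parameter. Positivity excludes kernel vectors from the cone, so it bounds $c_k$ away from $1$.
- Any bound $\Delta(\ker A)=o(\sqrt{n/k_*})$. This follows from (1.1).

For $m\le\sqrt n$ we have $k_*\le2\sqrt m$, and the classical coherence certificate nearly matches these bounds. To see this, let $A_i$ be the columns of $A$ and put $\kappa=\max_{i\ne j}|\langle A_i,A_j\rangle|/\|A_i\|_2^2$. Every $v\in\ker A$ satisfies $\|v\|_\infty\le\kappa\|v\|_1$. Therefore $c_k\le k\kappa$ and $\Delta\le\sqrt{n\kappa}$, while $\kappa=O(\sqrt{\log n/m})$ with high probability.

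So for $m\le\sqrt n$, up to logarithmic factors, the largest certifiable order is $\sqrt m$ and the smallest certifiable distortion is $\sqrt n/m^{1/4}$.

The square-root barrier also holds for other ensembles, including random sign matrices.

**Theorem 1.10 (Other ensembles).** Let the entries of $A$ be i.i.d. from a fixed, samplable, symmetric subgaussian law of variance $1$. Suppose Assumption 1.7 holds, $n=\omega(m^2)$ and $k=\omega(\sqrt m\log m)$. Then the conclusion of Theorem 1.9 holds for this ensemble.

Next we turn to the planted model.

**Theorem 1.11 (Hardness of testing and estimation).** Suppose Assumption 1.7 holds and $m\le n$. Let $k=t+sB$, where $s,t,B$ are positive integers with
$$s=o(\sqrt m),\qquad t=o(\sqrt n),\qquad B\le\frac{t^2}{324\,m\ln n},\qquad s,t\ge3\log_2n .$$
Then Problem 1.6 has no polynomial-time test and no polynomial-time estimator.

Here are two examples, up to rounding.

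- For small $\varepsilon>0$ and $n\ge m^{1+3\varepsilon}$, take $t=m^{1/2+\varepsilon}$, $s=m^{1/2-\varepsilon/4}$ and $B=m^{7\varepsilon/4}$. Then $k\approx m^{1/2+3\varepsilon/2}$ and $\sigma\approx m^{-\varepsilon/4}$.
- Take $m=n^{0.8}$, $t=n^{0.49}$, $s=n^{0.399}$ and $B=n^{0.171}$. Then $k\approx n^{0.57}$ and $\sigma\approx n^{-0.04}$. This lies in the regime $n\ll\rho^2d^2$ studied in [DH23].

In both examples $m\gg k\log n$, so exhaustive search solves the testing problem. The theorem reaches $k-t=o(t^2/(\sqrt m\log n))$, which is optimal up to logarithms. Indeed, the columns in $T$ have variance $1+(k-t)/t^2$, so their norms reveal them once $k-t\gg t^2\sqrt{\log n/m}$.

Our last result starts from an algebraic problem.

**Theorem 1.12 (Hardness from interpolation).** Let $r\ge2$, $K\ge\max(4r,\,2\cdot10^7)$ and $N\ge K^{2r^2}$, with $N\to\infty$. Put
$$b=\lceil\log_2(2rK^{r-1})\rceil,\qquad m=KN,\qquad n=(2^{br+1}+6)\,m,\qquad k=250000\,N .$$
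Let $Q\ge m^22^{bn}$ be prime. A certifier for the null space property of order $k$ yields an algorithm for $\mathrm{NPI}(Q,r,K,N)$ with advantage at least $0.4$. The additional running time is $\mathrm{poly}(N,\log Q)$.

Here $k$ is below the true threshold by a factor $\Omega(K/(r^2\log K))$. For constant $r$ and $K$, the ratio $m/n$ is constant and this factor can be any constant. For fixed $r$ and the largest allowed $K$, the factor is $n^{\Omega(1/r^2)}$.

One can take $\log_2Q\le N^{1.7}$, and we know no algorithm for Problem 1.8 with running time $N^{o(r)}$ in this range. However, the long lists and the evaluation points $1,\dots,K$ are not the usual cryptographic parameters. We regard this hypothesis as less established than Assumption 1.7.

**Limitations.** We do not prove hardness of recovery in the exact model of [DH23]. All our instances have $d>n/2$. For $m\gg\sqrt n$, a gap remains between $k_*$ and $\sqrt m$.

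### 1.5 Background and prior work

#### 1.5.1 Algorithms and certificates

Sum-of-squares and spectral methods find a planted sparse vector when $n\gg\rho^2d^2$ [BKS14, MW21]. Linear and semidefinite certificates for the null space property were studied in [JN11, dAEG11]. They reach order about $\sqrt m$. Explicit subspaces of small distortion are constructed in [GLR10].

#### 1.5.2 Hardness of restricted isometry

Computing the null space constant is hard in the worst case [TP14]. The closest earlier reductions concern the restricted isometry property. They derive hardness of certifying it from planted clique or dense subgraph assumptions [KZ14, WBP16], and are related to the reduction of Berthet and Rigollet for sparse PCA [BR13]. Low degree evidence appears in [DKWB21].

Those reductions create a sparse vector on which $A$ is unusually *large*. This violates restricted isometry, but does not by itself give a sparse vector in the kernel. To our knowledge, no average-case reduction was known for the null space property or the distortion of a Gaussian matrix.

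#### 1.5.3 Negative spikes

A planted sparse vector corresponds to a negative spike in the row covariance of $A$. Brennan and Bresler [BB20] reduce bipartite planted clique to negatively spiked sparse PCA with a weak spike, which leaves the variance close to $1$. Hardness when the variance is close to $0$ has low degree support [BKW20] and has been used as an assumption [KKMR24, BDT24]. Theorem 1.11 obtains vanishing variance by reduction, at the cost of a second spike.

#### 1.5.4 Cryptographic hardness

Continuous LWE [BRST21, GVV22] gives hardness for a planted vector with discrete Gaussian entries, which is not sparse. Lattice-based hardness for sparse regression covers ill-conditioned designs and the non-identifiable regime [GVV24]. Meet-in-the-middle and lattice attacks on noisy polynomial interpolation are analyzed in [BN00].

## 2 Preliminaries

### 2.1 Notations

We write $\mathbf 1_S$ for the indicator vector of $S$, and $v_I$ for $v$ with the entries outside $I$ set to zero. The norm of a matrix is its operator norm. A *standard Gaussian matrix* has i.i.d. $N(0,1)$ entries.

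As usual for such reductions, we allow real arithmetic and Gaussian sampling, and we assume that parameters are efficiently computable.

### 2.2 Hidden bicliques

The following definition covers both of our sources of hardness.

**Definition 2.1.** A random matrix $E\in\{\pm1\}^{m\times q}$ has a *hidden $s\times t$ biclique* if there are random sets $S\subseteq[m]$ and $T\subseteq[q]$, of sizes $s$ and $t$, such that:

- $E$ equals $+1$ on $S\times T$;
- conditionally on $(S,T)$, the entries in the rows outside $S$ are independent and uniform.

The planted distribution of $\mathrm{BPC}(m,q,s,t)$ has this property.

## 3 Overview of techniques

### 3.1 An unbalanced biclique represents a sparse vector cheaply

If $E$ has a hidden biclique, then $E\mathbf 1_T=t\mathbf 1_S+\xi$, where $\|\xi\|_2\approx\sqrt{mt}$. So $(-t\mathbf 1_S,\mathbf 1_T)$ is nearly in the kernel of $[\,\mathrm{Id}\mid E\,]$. When $st\gg m$, the sparse term $t\mathbf 1_S$ dominates the error. Assumption 1.7 permits this once $q\gg m$, which is why we need the unbalanced conjecture.

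### 3.2 Hiding the identity block

The matrix $[\,\mathrm{Id}\mid E\,]$ is far from Gaussian. We multiply it on the left by a Gaussian matrix, which makes the first block Gaussian but gives the second block a nontrivial covariance. Independent noise restores that covariance to the identity. This completion step is the one used in the dense Bernoulli rotations of [BB20]. Our point is to include the random multiplier itself as columns of the output.

The added noise enters only the second block, which carries little of the vector's mass. So the approximate linear relation survives.

### 3.3 From an approximate relation to a kernel vector

We cancel the residual with $4m$ fresh Gaussian columns, at $\ell_1$ cost $O(\sqrt{mt})$. This is an elementary case of the $\ell_1$ quotient property [Woj10]. We count both this correction and $\mathbf 1_T$ as the tail of the vector, so $t$ may be far larger than $k$.

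Finally, a block Hadamard rotation spreads the sparse part over $k$ coordinates and raises its $\ell_1$ norm. The null space property then fails as soon as $stk\gg m^2$.

### 3.4 Bicliques in binary expansions

Suppose all coefficients of $P$, divided by $Q$, have a run of zero bits at the same place. Then $P(1)/Q,\dots,P(K)/Q$ all have a zero bit at the start of that run. The probability of this event is roughly $K^{-r^2}$, far more than $2^{-K}$ when $K$ is large. So the bits of the list entries contain a large biclique.

## 4 Lower bound for certification

### 4.1 The Gaussian construction

**Lemma 4.1.** Let $F\in\mathbb R^{m\times m}$ be fixed with $\|F\|\le1$, and let $M\in\mathbb R^{m\times q}$ be fixed. Let $W-M$ and $W'$ be independent standard Gaussian matrices, and put
$$X=FW+(\mathrm{Id}-FF^\top)^{1/2}\,W'.\tag{4.1}$$
Then $X-FM$ is standard Gaussian.

*Proof.* Its columns are independent centered Gaussian vectors with covariance $FF^\top+(\mathrm{Id}-FF^\top)=\mathrm{Id}$. ∎

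**Construction 4.2.** The inputs are a matrix $W\in\mathbb R^{m\times q}$, a matrix $U\in\mathbb R^{p\times m}$ with orthonormal columns, a number $0<\gamma\le1/(3\sqrt m)$, and an integer $n\ge p+q$.

1. Draw independent standard Gaussian matrices $G$, $W'$ and $G'$, each with $m$ rows, and with $p$, $q$ and $n-p-q$ columns respectively.
2. Let $\mathcal E$ be the event $\|GU\|\le3\sqrt m$. Put $F=\gamma GU$ on $\mathcal E$, and $F=0$ otherwise.
3. Define $X$ by (4.1), and output $A=[\,G\mid X\mid G'\,]$.

Since $GU$ is a standard Gaussian $m\times m$ matrix, Fact A.1 gives $\Pr[\mathcal E]\ge1-e^{-m/2}$.

If $W$ is standard Gaussian, then by Lemma 4.1 the conditional law of $X$ given $G$ is standard Gaussian. In that case $A$ follows Model 1.2 exactly.

### 4.2 A nearly sparse kernel vector

**Proposition 4.3.** Let $m\ge100$, $1\le s\le k\le m/50$, $1\le t\le m$ and $n\ge q+6m$. There is a randomized polynomial-time map from $E\in\{\pm1\}^{m\times q}$ to $A\in\mathbb R^{m\times n}$ with the following properties.

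1. If $E$ is uniform, then $A$ follows Model 1.2.
2. If $E$ has a hidden $s\times t$ biclique, then with probability at least $0.95$ there are a nonzero $v\in\ker A$ and a set $I$ with $|I|\le k$ such that
$$\|v_I\|_1\ \ge\ \frac{\sqrt{stk}}{500\,m}\,\|v_{I^c}\|_1 .$$

*Proof.* **The map.** Permute the rows of $E$ uniformly at random. Put $W_{ij}=E_{ij}|Z_{ij}|$, where $Z$ is a fresh standard Gaussian matrix.

Let $B$ be the largest power of two with $sB\le k$, so that $B>k/(2s)$. Let $H$ be an orthogonal $B\times B$ matrix with entries $\pm B^{-1/2}$, and put $p=B\lceil m/B\rceil\le2m$. Let $U$ consist of the first $m$ columns of the $p\times p$ block diagonal matrix with blocks $H$.

Run Construction 4.2 with $\gamma=1/(3\sqrt m)$. If $E$ is uniform, then $W$ is standard Gaussian, which proves the first claim.

**An approximate relation.** Now suppose $E$ has a hidden biclique $S\times T$. Put $\mu_0=\sqrt{2/\pi}$ and write
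$$W\mathbf 1_T=\mu_0t\,\mathbf 1_S+\xi .$$
Given $(S,T)$, each coordinate of $\xi$ is a sum of $t$ independent centered variables of variance at most $1$. Hence $\mathbb E\|\xi\|_2^2\le mt$. Define
$$h=\gamma\mu_0t\ge\frac{t}{4\sqrt m},\qquad x=(-h\,U\mathbf 1_S,\ \mathbf 1_T,\ 0)\in\mathbb R^n .$$
On $\mathcal E$ we have $hGU\mathbf 1_S=\mu_0tF\mathbf 1_S$. The terms containing $\mathbf 1_S$ therefore cancel, leaving
$$Ax=e:=F\xi+(\mathrm{Id}-FF^\top)^{1/2}\,W'\mathbf 1_T .$$
Both matrices in this expression have norm at most $1$, and $W'$ is centered and independent of $(F,\xi,T)$. Thus $\mathbb E\|e\|_2^2\le2mt$. By Markov's inequality, $\|e\|_2\le10\sqrt{mt}$ except with probability $1/50$.

**The tail.** The matrix $G'$ has at least $4m$ columns. By Fact A.1, its first $4m$ columns have smallest singular value at least $\sqrt m/2$, except with probability $e^{-m/8}$. So there is a vector $w$ supported on these columns with
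$$Aw=-e,\qquad\|w\|_2\le20\sqrt t,\qquad\|w\|_1\le\sqrt{4m}\,\|w\|_2\le40\sqrt{mt}.$$
Then $v=x+w$ is a nonzero vector of $\ker A$.

Call a block of $U$ *occupied* if one of its columns is indexed by an element of $S$. Let $I\subseteq[p]$ be the set of coordinates in occupied blocks. Then $|I|\le sB\le k$. Since $t\le m$,
$$\|v_{I^c}\|_1\le t+40\sqrt{mt}\le41\sqrt{mt}.\tag{4.2}$$

**The head.** Suppose a block contains $j\ge1$ elements of $S$. The restriction $z$ of $U\mathbf 1_S$ to this block has $\|z\|_2^2=j$ and $\|z\|_\infty\le j/\sqrt B$. Hence
$$\|z\|_1\ge\|z\|_2^2/\|z\|_\infty\ge\sqrt B .$$

After the row permutation, $S$ is uniform. The expected number of pairs in $S$ that share a block is therefore at most $s^2B/(2m)$. This number exceeds $s/2$ with probability at most $sB/m\le1/50$. When it does not, at least $s/2$ blocks are occupied, and
$$\|v_I\|_1\ge\frac{hs\sqrt B}{2}\ge\frac{t\sqrt{sk}}{8\sqrt{2m}}.\tag{4.3}$$

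The ratio of the bounds in (4.3) and (4.2) is $\sqrt{stk}/(328\sqrt2\,m)$, and $328\sqrt2<500$. The total failure probability is at most $2/50+e^{-m/2}+e^{-m/8}<0.05$. ∎

### 4.3 Proof of Theorem 1.9

Since $m=o(n)$, we have $k_*=o(m)$. A certifier for a given $k$ is also a certifier for every smaller $k$. We may therefore assume $k\le\sqrt{k_*m}=o(m)$, while keeping $k=\omega(k_*)$. Put
$$\lambda=(k_*/k)^{1/4},\qquad q=\lfloor n/2\rfloor,\qquad s=\lfloor\lambda\sqrt m\rfloor,\qquad t=\min\big(m,\lfloor\lambda\sqrt q\rfloor\big).$$
Then $\lambda\to0$ and $\lambda\ge m^{-1/16}$. So Assumption 1.7 applies to $\mathrm{BPC}(m,q,s,t)$, and the hypotheses of Proposition 4.3 hold for large $m$. Moreover,
$$st\ge\frac{\lambda^2}{8}\,\sqrt m\,\min(m,\sqrt n)\ge\frac{\lambda^2m^2}{8k_*},\qquad\text{so}\qquad\frac{stk}{m^2}\ge\frac1{8\lambda^2}\to\infty .$$

Apply Proposition 4.3 to the BPC instance and run the certifier on the output. Under the null hypothesis, it accepts with probability at least $1/2$. Under the planted hypothesis, $c_k(\ker A)=1-o(1)$ with probability at least $0.95$, so it accepts with probability at most $0.05$. This contradicts Assumption 1.7. ∎

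## 5 Lower bound for the planted model

To reach Model 1.4 we need the planted entries to be Gaussian too. We use a rejection kernel in the style of [MW15, BBH18]. Its proof is in Appendix B.1.

**Lemma 5.1.** Let $\mu=1/(6\sqrt{\ln n})$, with $n\ge3$. There is an efficient randomized map from $\{\pm1\}$ to $\mathbb R$ that sends a uniform sign to $N(0,1)$. It sends $+1$ to a law within total variation distance $n^{-8}$ of $N(\mu,1)$.

*Proof of Theorem 1.11.* Take an instance of $\mathrm{BPC}(m,q,s,t)$ with $q=\lfloor n/2\rfloor$. Apply Lemma 5.1 to every entry, and call the result $W$.

Let $p=mB$, and split $[p]$ into $m$ consecutive blocks of size $B$. Let column $i$ of $U$ be $B^{-1/2}$ times the indicator of block $i$. Put $\gamma=\sqrt B/(\mu t)$.

The bound on $B$ says exactly that $\gamma\le1/(3\sqrt m)$. Also $p\le t^2=o(n)$, so $p+q\le n$ for large $n$. Run Construction 4.2, and apply a uniform signed permutation to the columns of the output. Under the null hypothesis, the result follows Model 1.2.

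Under the planted hypothesis, $W$ is within total variation distance $st\,n^{-8}=o(1)$ of $\mu\mathbf 1_S\mathbf 1_T^\top$ plus a standard Gaussian matrix. Replace $W$ by this ideal version. Let $S'\subseteq[p]$ be the union of the blocks indexed by $S$. On $\mathcal E$, Lemma 4.1 shows that, given $G$, the matrix $X$ is a standard Gaussian matrix plus
$$\gamma\mu\,GU\mathbf 1_S\mathbf 1_T^\top=\tfrac1t\,G\mathbf 1_{S'}\mathbf 1_T^\top .$$

View $S'$ and $T$ as disjoint subsets of $[n]$. Up to total variation distance $o(1)$, the rows of $A$ before the permutation are independent copies of
$$g+\tfrac1t\langle g,\mathbf 1_{S'}\rangle\mathbf 1_T .$$
This is the row law of Model 1.4 for $x=\mathbf 1_T-\mathbf 1_{S'}$, which has $t+sB=k$ nonzero entries. The signed permutation makes $(x,T)$ uniform. A test for Problem 1.6 would therefore contradict Assumption 1.7.

Now suppose we have an estimator. Undo the permutation and read off candidate sets $S$ and $T$ from the support of its output. Declare "planted" if they form an $s\times t$ biclique in $E$. Under the planted hypothesis, this happens with probability bounded below.

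Under the null hypothesis, such a biclique exists with probability at most $n^{s+t}2^{-st}$. This is $o(1)$, because
$$st\ge\tfrac12(s+t)\min(s,t)\ge\tfrac32(s+t)\log_2n .$$
This again contradicts Assumption 1.7. ∎

## 6 Lower bound from noisy polynomial interpolation

*Proof of Theorem 1.12.* Put $q=2^{br+1}m$, so that $n=q+6m$. For $y\in\{0,\dots,Q-1\}$ and $i\in[q]$, let $\theta_i(y)$ be the fractional part of $2^{b(i-1)}y/Q$.

Form a matrix $E\in\{\pm1\}^{m\times q}$ with one row for each of the $m=KN$ list entries. The row of an entry $y$ has $+1$ in column $i$ exactly when $\theta_i(y)<1/2$. Thus column $i$ records bit number $b(i-1)+1$ of $y/Q$.

For uniform $y$, the first $bq$ bits of $y/Q$ are within total variation distance $2^{bq}/Q\le m^{-2}$ of uniform. So under the null hypothesis, $E$ is within distance $1/m$ of a uniform matrix.

Under the planted hypothesis, write $P(z)=\sum_{l<r}c_lz^l$ with independent uniform coefficients. Let $S$ be the set of the $K$ planted rows. Call a column $i$ *good* if $\theta_i(c_l)<2^{-b}$ for all $l<r$.

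For a good column $i$ and any $j\le K$,
$$\theta_i\big(P(j)\bmod Q\big)\equiv\sum_{l<r}j^l\,\theta_i(c_l)\pmod 1 .$$
The sum on the right is nonnegative and less than $rK^{r-1}2^{-b}\le1/2$. Hence a good column equals $+1$ on all of $S$.

Column $i$ is good exactly when the $i$-th group of $b$ bits vanishes in every $c_l/Q$. Up to total variation distance $r/m^2$, the number of good columns is therefore binomial with mean $q2^{-br}=2m$. So it is at least $m$ with probability $1-o(1)$. Let $T$ consist of the first $m$ good columns.

The list entries outside $S$ are uniform and independent of $(S,P)$. It follows that $E$ is within distance $o(1)$ of a matrix with a hidden $K\times m$ biclique.

Apply Proposition 4.3 with $s=K$ and $t=m$. Its hypotheses hold because $K\le k\le m/50$. We have $\sqrt{stk}=500m$, so in the planted case the null space property fails with probability at least $0.95-o(1)$. In the null case the certifier accepts with probability at least $1/2-o(1)$. The advantage is at least $0.4$ for large $N$.

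Finally, $K\ge4r$ gives $2^b\le4rK^{r-1}\le K^r$. Hence $2^{br}\le K^{r^2}\le\sqrt N$ and $n\le8KN^{3/2}$, so the reduction runs in the stated time. ∎

## 7 Conclusion and discussions

Under the bipartite planted clique conjecture, the coherence bound is essentially the best efficient certificate for the null space property and the distortion of a random subspace of codimension $m\le\sqrt n$. Several questions remain.

- Can the second spike in Model 1.4 be removed? That would give hardness for the exact model of [DH23].
- Can a reduction reach $d\le n/2$, and eventually the whole range $n\ll\rho^2d^2$? Our construction needs $st\gg m$, which Assumption 1.7 allows only when $n\gg m$.
- Can noisy polynomial interpolation be replaced by LWE? By Proposition 4.3, it would suffice to build a pseudorandom sign matrix with a hidden $s\times m$ biclique, where $s\gg\log(n/m)$.

## References

- [BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.
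- [BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
- [BDT24] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. COLT 2024.
- [BKS14] B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC 2014.
- [BKW20] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS 2020.
- [BN00] D. Bleichenbacher, P. Nguyen. Noisy polynomial interpolation and noisy Chinese remaindering. Eurocrypt 2000.
- [BR13] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT 2013.
- [BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.
- [CDD09] A. Cohen, W. Dahmen, R. DeVore. Compressed sensing and best $k$-term approximation. J. Amer. Math. Soc., 2009.
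- [dAEG11] A. d'Aspremont, L. El Ghaoui. Testing the nullspace property using semidefinite programming. Math. Program., 2011.
- [DH23] J. Ding, Y. Hua. SQ lower bounds for random sparse planted vector problem. 2023.
- [DK22] I. Diakonikolas, D. Kane. Non-Gaussian component analysis via lattice basis reduction. COLT 2022.
- [DKWB21] Y. Ding, D. Kunisky, A. Wein, A. Bandeira. The average-case time complexity of certifying the restricted isometry property. IEEE Trans. Inf. Theory, 2021.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- [GG84] A. Garnaev, E. Gluskin. The widths of a Euclidean ball. Dokl. Akad. Nauk SSSR, 1984.
- [GLR10] V. Guruswami, J. Lee, A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. Combinatorica, 2010.
- [GVV22] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS 2022.
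- [GVV24] A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645.
- [JN11] A. Juditsky, A. Nemirovski. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. Math. Program., 2011.
- [JV26] H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- [Kas77] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.
- [KKMR24] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. COLT 2024.
- [KZ14] P. Koiran, A. Zouzias. Hidden cliques and the certification of the restricted isometry property. IEEE Trans. Inf. Theory, 2014.
- [Mao26] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- [MW15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Ann. Statist., 2015.
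- [MW21] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. 2021.
- [NP99] M. Naor, B. Pinkas. Oblivious transfer and polynomial evaluation. STOC 1999.
- [TP14] A. Tillmann, M. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. IEEE Trans. Inf. Theory, 2014.
- [Ver18] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
- [WBP16] T. Wang, Q. Berthet, Y. Plan. Average-case hardness of RIP certification. NeurIPS 2016.
- [Woj10] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. Found. Comput. Math., 2010.
- [ZSWB22] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.

## A Probability Theory Facts

**Fact A.1 ([DS01]).** Let $Z$ be a standard Gaussian $m\times\ell$ matrix with $m\le\ell$, and let $u\ge0$. Each of the following events has probability at most $e^{-u^2/2}$:
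$$\|Z\|>\sqrt\ell+\sqrt m+u,\qquad \sigma_{\min}(Z)<\sqrt\ell-\sqrt m-u .$$

**Fact A.2 ([Ver18, Theorem 4.6.1]).** Let $Z$ be an $m\times\ell$ matrix with $m\le\ell$. Suppose its entries are independent and centered, with variance $1$ and subgaussian norm at most $L$. With probability at least $1-2e^{-m}$, all $m$ singular values lie within $C\sqrt m$ of $\sqrt\ell$, where $C$ depends only on $L$.

## B Deferred proofs

### B.1 Proof of Lemma 5.1

Let $\phi$ and $\phi_\mu$ be the densities of $N(0,1)$ and $N(\mu,1)$. Define
$$\psi(z)=\min\big(2,\ e^{\mu z-\mu^2/2}+\eta\big),$$
where $\eta\in[0,2]$ is chosen so that $\int\psi\phi=1$. Such an $\eta$ exists by continuity.

On input $+1$, sample from the density $\psi\phi$. On input $-1$, sample from $(2-\psi)\phi$. Both can be done by rejection sampling, and their average is $\phi$.

Since $\psi\phi\ge\min(\phi_\mu,2\phi)$, the total variation distance between $\psi\phi$ and $\phi_\mu$ is at most
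$$\Pr_{z\sim N(\mu,1)}\big[e^{\mu z-\mu^2/2}>2\big]=\Pr\Big[N(0,1)>\frac{\ln2}{\mu}-\frac\mu2\Big]\le\Pr\big[N(0,1)>4\sqrt{\ln n}\,\big]\le n^{-8}.$$
∎

### B.2 Proof of Theorem 1.10

Let $\zeta$ have the law of an entry. All implicit constants may depend on this law and on the exponent in $n\le\mathrm{poly}(m)$. By monotonicity we may assume $k\le\sqrt m\log^2m$. Put
$$\lambda=(\sqrt m\log m/k)^{1/2},\qquad s=\lfloor\lambda\sqrt m\rfloor,\qquad B=\lfloor k/s\rfloor,\qquad t=m,\qquad q=\lfloor n/2\rfloor .$$
Then $\lambda\to0$ and $t=o(\sqrt q)$, so Assumption 1.7 applies to $\mathrm{BPC}(m,q,s,t)$. Also $mB=o(n)$.

**The map.** Obtain $W$ from the BPC instance by Lemma 5.1, and take the block-averaging matrix $U$ from Section 5. Draw $G$ and $G'$ as in Construction 4.2, but with entries distributed as $\zeta$.

The entries of $GU$ are independent, with variance $1$ and bounded subgaussian norm. By Fact A.2, there is a constant $C_0$ such that $\|GU\|\le C_0\sqrt m$ with probability $1-o(1)$. Put $\gamma=1/(C_0\sqrt m)$. Let $F=\gamma GU$ on this event and $F=0$ otherwise, and define $X$ by (4.1).

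Output $A=[\,G\mid X'\mid G'\,]$, where $X'_{ij}=\mathrm{sign}(X_{ij})\,|\zeta_{ij}|$ for fresh copies $\zeta_{ij}$ of $\zeta$. Under the null hypothesis, $X$ is standard Gaussian and independent of $G$. Since $\zeta$ is symmetric, $A$ has the required law.

**The planted case.** As in Section 5, up to total variation distance $o(1)$, the columns of $X$ indexed by $T$ are conditionally independent with law $N(\theta,\mathrm{Id})$, where $\theta=\gamma\mu GU\mathbf 1_S$. A subgaussian tail bound shows that, with probability $1-o(1)$,
$$\|\theta\|_\infty=O\big(\gamma\mu\sqrt{s\log m}\big)=O(m^{-1/4}).$$
Condition on $G$, $S$ and $T$ satisfying this bound. Put $\beta=\sqrt{2/\pi}\;\mathbb E|\zeta|>0$. The entries $X'_{ij}$ with $j\in T$ are independent. They have variance at most $1$ and mean $\beta\theta_i+O(|\theta_i|^3)$.

For $x=(-\beta\gamma\mu m\,U\mathbf 1_S,\ \mathbf 1_T,\ 0)$ we have $Ax=X'\mathbf 1_T-m\beta\theta$. Therefore
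$$\mathbb E\|Ax\|_2^2\le m^2+m^3\cdot O(m^{-3/2})=O(m^2).$$
By Markov's inequality, $\|Ax\|_2=O(m)$ with probability at least $0.99$.

By Fact A.2, the first $C_1m$ columns of $G'$ have smallest singular value at least $\sqrt m$ with probability $1-o(1)$, for a suitable constant $C_1$. So there is a vector $w$ supported on them with $Aw=-Ax$ and $\|w\|_1=O(m)$.

The kernel vector $x+w$ has $\ell_1$ mass $O(m)$ outside the support of $U\mathbf 1_S$. That support has $sB\le k$ coordinates, and the mass on it is
$$\beta\gamma\mu m\,s\sqrt B=\Omega\Big(\sqrt{m\,sk/\log m}\Big)=\Omega(m/\sqrt\lambda)=\omega(m).$$
Thus $c_k(\ker A)=1-o(1)$ with probability at least $0.99-o(1)$. The proof ends as in Section 4.3. ∎
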